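\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\hGap}{\widehat{\mathrm{Gap}}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Dec}{\mathrm{Dec}}

\title{The Sample Complexity of Nash Equilibria in Risk-Averse Games\\ with Strongly Monotone Realizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many samples $N$ agents need to reach a Nash equilibrium when each minimizes the conditional value at risk (CVaR) of its cost. We assume that the game is strongly monotone for every combination of the agents' random shocks. We also assume that the costs have bounded variance and square-integrable Lipschitz constants, and that each agent's gradient is Lipschitz in the opponents' actions. The risk-averse game can then be non-monotone and have many equilibria. Nevertheless, we show that the equilibria of the game built from $T$ samples have expected average Nash gap $\tilde O(\sqrt{N/(\alpha^3T)})$, where $\alpha$ is the smallest risk level. The bound does not depend on the dimension $d$ of the actions and needs no density. For $N\ge2$, $\alpha\le1/2$ and $T\ge 2N/\alpha^3$, no learning rule has a better dimension-free guarantee, up to logarithms. Risk-neutral agents, in contrast, achieve $O(1/T)$ for every $N$. With uniformly bounded Lipschitz constants and any fixed $\alpha<1$, a small constant gap still requires $\Omega(N)$ samples in the worst case, and we locate the optimal exponent of $1/T$ between $1/2$ and $2/3$. If only the risk-neutral game is assumed strongly monotone, $\Omega(Nd)$ samples can be necessary.
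\end{abstract}

\section{Introduction}

Many guarantees for learning in convex games rest on strong monotonicity, which makes the Nash equilibrium unique and draws gradient play towards it \cite{rosen,bravo}. In markets and networks with uncertain costs, agents often care about bad outcomes more than about averages. A standard model lets each of them minimize the conditional value at risk (CVaR) of its cost \cite{ru}.

Wang, Shen, Zavlanos and Johansson \cite{source} observed that these two ideas conflict: replacing expectations by CVaR can destroy strong monotonicity. They restore it by requiring that the random part of an agent's cost not depend on the opponents. For such games, and for cost densities bounded above and below, they give a $\tilde O(T^{-1/2})$ bound on the time-averaged squared distance to equilibrium, for a gradient method that reuses all past samples. Their condition excludes, for instance, an uncertain slope of demand in a Cournot market. It is natural to ask what survives of monotonicity in such games, and how much additional data risk aversion costs.

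In this paper, we answer these questions for games that are strongly monotone for every combination of the agents' shocks (Assumption~\ref{as:mono}), under Lipschitz and second-moment conditions (Assumption~\ref{as:reg}). The equilibrium need not be unique, so we measure error by the Nash gap averaged over the $N$ agents. Let $T$ be the number of episodes, $d$ the dimension of each action, and $\alpha$ the smallest risk level. With the constants of the two assumptions held fixed, our results are the following.
\begin{itemize}
\item The equilibria of the empirical CVaR game have expected gap $\tilde O(\sqrt{N/(\alpha^3T)})$ in every dimension. If shocks are independent across groups of at most $K$ agents, $N$ can be replaced by $K$ (Theorem~\ref{th:upper}).
\item For $N\ge2$, $\alpha\le1/2$ and $T\ge2N/\alpha^3$, the rate $\sqrt{N/(\alpha^3T)}$ is optimal among dimension-free guarantees, for all learning rules and up to logarithms (Theorem~\ref{th:lower}(i)). The rate for risk-neutral agents is $O(1/T)$, with no dependence on $N$ (Proposition~\ref{pr:neutral}).
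\item The slowdown persists when the Lipschitz constants are uniformly bounded. For $N\ge2$ and any fixed $\alpha<1$, the worst-case gap is at least of order $\min\{1,(K/T)^{2/3}\}$ (Theorem~\ref{th:lower}(ii)). A small constant gap therefore takes $\tilde\Theta(K)$ episodes. We do not determine the exact exponent of $T$ in this case.
\item Strong monotonicity of the risk-neutral game alone gives no dimension-free guarantee. For $N\ge2$ and fixed $\alpha<1$, order $Nd$ episodes can be necessary (Theorem~\ref{th:mean}).
\end{itemize}
Thus the number of episodes can grow linearly in $N$ when agents are risk-averse, interact, and face a common shock. Removing any one of these three features removes the growth.

The closest earlier bounds follow two routes. The first uses uniform convergence over the action set \cite{sdr}. Cherukuri \cite{cherukuri} carries this out for CVaR-based variational inequalities. The resulting sample sizes grow with the dimension, and are improved when the uncertainty has a separable form. The second route uses the stability of a strongly monotone problem under a change of one sample. It gives $O(1/T)$ rates for convex programs \cite{ssss} and saddle points \cite{zhang}, and a similar rate for risk-sensitive preference games that remain strongly monotone \cite{horwitz}. This route is closed here, because one sample can create or destroy equilibria. Other work on risk-averse games concerns regret \cite{regret} or computational hardness \cite{gangwani}. Feldman \cite{feldman} uses points missed by all samples to prove a lower bound for empirical risk minimization, in a setting where other algorithms succeed. Our lower bounds also exploit what the samples miss, but they hold for every rule. We know of no earlier dimension-free bound, or matching lower bound, for the class considered here.

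Several of our tools are borrowed. The upper bound adapts Maurey's sampling argument \cite{pisier} from convex hulls to sets of equilibria, and then applies symmetrization and chaining \cite{blm}. Confining empirical solutions to a set of small entropy also appears in PDE-constrained optimization \cite{milz}. The lower bounds embed a long path in a fixed-point problem, as in \cite{hpv}, using codes and a host graph of bounded degree as in \cite{rubinstein,goos}. Our map on the cone over the path is in the spirit of \cite{lin}. The bounds of \cite{hpv,goos} count queries or communication. Our learner can evaluate every sampled cost everywhere and is limited only by its data.

Section~\ref{sec:prelim} collects basic facts, and Section~\ref{sec:problem} states the model. Section~\ref{sec:alg} gives a learning algorithm and the upper bound. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:concl} lists what remains open. The longer proofs are in the Appendix.

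\section{Preliminaries}\label{sec:prelim}

The Euclidean norm is $\|\cdot\|$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences. The notations $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

\subsection{Convex Games}

Agent $i\in\{1,\dots,N\}$ chooses $x_i$ in a nonempty compact convex set $\X_i\subset\R^d$. We write $x=(x_i,x_{-i})\in\X=\prod_i\X_i$. If each cost $J_i$ is continuous in $x$ and convex in $x_i$, a Nash equilibrium exists \cite{rosen}. Suppose also that $J_i$ has a gradient $\nabla_iJ_i$ in $x_i$, and put $G=(\nabla_iJ_i)_i$. The equilibria are then the points $x$ with $\langle G(x),x'-x\rangle\ge0$ for all $x'\in\X$. The game is \emph{$m$-strongly monotone}, with $m>0$, if
\[
\langle G(x)-G(x'),x-x'\rangle\ge m\|x-x'\|^2\qquad\text{for all }x,x'\in\X .
\]
In that case the equilibrium is unique, and each $J_i$ is $m$-strongly convex in $x_i$.

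Let $x,x'$ be the equilibria of two $m$-strongly monotone games on $\X$ with operators $G,G'$. The equilibrium conditions give
$m\|x-x'\|^2\le\langle G'(x)-G'(x'),x-x'\rangle\le\langle G'(x)-G(x),x-x'\rangle$. Hence
\begin{equation}\label{eq:pert}
\|x-x'\|\le \|G'(x)-G(x)\|/m .
\end{equation}

\subsection{CVaR and VaR}

For an integrable random variable $Z$ and a risk level $\alpha\in(0,1]$,
\begin{equation}\label{eq:ru}
\CVaR_\alpha[Z]=\inf_{\nu\in\R}\Big\{\nu+\frac1\alpha\E[Z-\nu]_+\Big\}.
\end{equation}
For $\alpha=1$ this is the mean. For $\alpha<1$, the infimum is attained at any $(1-\alpha)$-quantile of $Z$, and in particular at the value at risk (VaR) \cite{ru}. We use two consequences. If $Z$ is uniform on a list $Z_1,\dots,Z_T$, the infimum is attained, and linear programming duality gives
\begin{equation}\label{eq:dual}
\CVaR_\alpha[Z]=\max\Big\{\sum_tw_tZ_t:\ \sum_tw_t=1,\ 0\le w_t\le\frac1{\alpha T}\Big\}.
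\end{equation}
If $\mathbb P\{Z\ne0\}\le\alpha(1-\alpha)$, then $\mathbb P\{Z>0\}\le\alpha\le\mathbb P\{Z\ge0\}$. So $\nu=0$ is optimal, and
\begin{equation}\label{eq:rare}
\CVaR_\alpha[Z]=\E[Z]_+/\alpha .
\end{equation}
Throughout, $\E[Z]_+$ denotes the expectation of $\max\{Z,0\}$.

\section{Risk-Averse Convex Games}\label{sec:problem}

\subsection{Problem Formulation}

Agent $i$ has a cost $J_i(x,\xi_i)$ that is measurable in a shock $\xi_i\in\Xi_i$, continuous in $x$, and convex and differentiable in $x_i$. It has a risk level $\alpha_i\in(0,1]$ and minimizes $C_i(x)=\CVaR_{\alpha_i}[J_i(x,\xi_i)]$. We put $\alpha=\min_i\alpha_i$. The average Nash gap is
\[
\Gap(x)=\frac1N\sum_{i=1}^N\Big(C_i(x)-\min_{z_i\in\X_i}C_i(z_i,x_{-i})\Big).
\]

The information structure is that of \cite{source}. The law of $\xi=(\xi_1,\dots,\xi_N)$ is unknown, and episode $t$ produces an independent copy $\xi^t$. Agent $i$ knows $J_i$ and observes $\xi_i^t$ and the opponents' actions. We suppose that the agents are partitioned into groups of size at most $K$ whose shock vectors are mutually independent. The value $K=N$ is always admissible and covers a shock common to all agents.

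After $T$ episodes, let $\hat C_i(x)$ be the CVaR at level $\alpha_i$ of the list $J_i(x,\xi_i^1),\dots,J_i(x,\xi_i^T)$. These costs define the \emph{empirical game}, whose average Nash gap is $\hGap$. By \eqref{eq:dual} it is a convex game, so it has an equilibrium.

A \emph{learning rule} is any map, possibly randomized, from the cost functions, the risk levels and $\xi^1,\dots,\xi^T$ to a point of $\X$. This includes every gradient-based or payoff-based algorithm that runs for $T$ episodes.

\subsection{Strong Monotonicity Analysis}

We impose monotonicity on the realized costs only.

\begin{assumption}\label{as:mono}
For every $(\xi_1,\dots,\xi_N)\in\prod_i\Xi_i$, the game with costs $J_i(\cdot,\xi_i)$ is $m$-strongly monotone.
\end{assumption}

The assumption concerns all combinations of shocks, even if the shocks are dependent. It holds for the differentiable costs $f_i(x_i,\xi_i)+g_i(x)$ of \cite{source}. It also holds for the multi-product Cournot costs $c_i(x_i)-\langle x_i,a(\xi_i)-S(\xi_i)\bar x\rangle$, where $\bar x$ is the average output, whenever each $c_i$ is strongly convex with modulus $m+2\sup\|S\|_{\rm op}$. It is unaffected by adding a random externality $h_i(x_{-i},\xi_i)$ to $J_i$. However, it does not make the risk-averse game monotone.

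\medskip\noindent\textbf{Example.}
Let $\X_1=\X_2=[0,1]$, let $\phi:[0,1]\to[0,1]$ be Lipschitz, and let $\xi_1$ be uniform on $\{0,1\}$. Put
\[
J_1=\tfrac12x_1^2+\xi_1(\phi(x_2)-x_1),\qquad J_2=\tfrac12(x_2-x_1)^2 .
\]
Assumption~\ref{as:mono} holds with $m=1/2$. For $\alpha_1=1/2$ we get $C_1=\frac12x_1^2+[\phi(x_2)-x_1]_+$, whose minimizer is $x_1=\phi(x_2)$. The equilibria therefore correspond to the fixed points of the arbitrary map $\phi$. For $\phi(s)=s^2$ there are exactly two.
\medskip

To compare games with different numbers of agents, fix weights $\gamma_{ij}\ge0$, $i\ne j$, with $\sum_{i\ne j}\gamma_{ij}\le1$ for every $j$. Define
\[
|x|_i^2=\sum_{j\ne i}\gamma_{ij}\|x_j\|^2,\qquad\text{so that}\qquad\sum_i|x|_i^2\le\|x\|^2 .
\]
The choice $\gamma_{ij}=1/N$ suits interaction through an average. Sparse weights suit a network of bounded degree.

\begin{assumption}\label{as:reg}
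There are functions $b_i\ge0$ with $\E\max_ib_i(\xi_i)^2\le B^2$, and constants $L,\sigma\ge0$, such that for all $i$, $\xi_i$ and $x,x'\in\X$,
\begin{align*}
|J_i(x,\xi_i)-J_i(x',\xi_i)|&\le b_i(\xi_i)\big(\|x_i-x_i'\|+|x-x'|_i\big),\\
\|\nabla_iJ_i(x,\xi_i)\|&\le b_i(\xi_i),\\
\|\nabla_iJ_i(x_i,x_{-i},\xi_i)-\nabla_iJ_i(x_i,x_{-i}',\xi_i)\|&\le L|x-x'|_i .
\end{align*}
Moreover, $J_i(x,\xi_i)$ has variance at most $\sigma^2$ for all $i$ and $x$.
\end{assumption}

We write $\kappa=L/m$. The costs may have atoms, so $C_i$ need not be differentiable.

Let $W_i$ be the polytope in \eqref{eq:dual} at level $\alpha_i$, and let $W=\prod_iW_i$. For any tuple $w=(w_1,\dots,w_N)$ of probability vectors on the samples, the \emph{weighted game} has costs $J_i^w(x)=\sum_tw_{it}J_i(x,\xi_i^t)$ and operator $G^w$. The next lemma describes the structure that survives risk aversion.

\begin{lemma}\label{le:weights}
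Under Assumptions~\ref{as:mono} and~\ref{as:reg}, every weighted game is $m$-strongly monotone. Let $x(w)$ be its equilibrium, and let $z_i(w,x)$ minimize $J_i^w(\cdot,x_{-i})$. Then
\begin{equation}\label{eq:br}
\|z_i(w,x)-z_i(w,x')\|\le\kappa|x-x'|_i .
\end{equation}
Any minimizer of $\hat C_i(\cdot,x_{-i})$ equals $z_i(w,x)$ for some $w_i\in W_i$. In particular, every equilibrium of the empirical game lies in
\[
\mathcal E=\{x(w):w\in W\}.
\]
\end{lemma}

\begin{proof}
Draw an index $t_i$ from $w_i$ for each agent, and average Assumption~\ref{as:mono} at $(\xi_1^{t_1},\dots,\xi_N^{t_N})$. This proves strong monotonicity. Inequality \eqref{eq:br} is \eqref{eq:pert} for a single agent.

By \eqref{eq:dual}, $\hat C_i=\max_{w_i\in W_i}J_i^w$. The function $J_i^w$ is convex in $x_i$ and linear in $w_i$, and both sets are compact and convex. By the minimax theorem, a minimizer of $\hat C_i(\cdot,x_{-i})$ forms a saddle point with some $w_i\in W_i$, so it minimizes $J_i^w(\cdot,x_{-i})$. Applying this to every agent proves the last claim.
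\end{proof}

\section{A Risk-Averse Learning Algorithm}\label{sec:alg}

\subsection{Algorithm Description}

Lemma~\ref{le:weights} replaces a search over $Nd$ action coordinates by a search over $NT$ weights. Our main theorem applies to any method of searching $\mathcal E$. The following one is the simplest.

\medskip
\noindent\textbf{Algorithm 1} (learning by reweighting). \emph{Input:} a number of episodes $T$ and a tolerance $\epsilon>0$.
\begin{enumerate}
\item Each agent $i$ stores $\xi_i^1,\dots,\xi_i^T$.
\item Each agent $i$ independently draws $w_i$ uniformly from $W_i$.
\item The agents solve the strongly monotone weighted game and obtain $x=x(w)$.
\item Each agent reports $\hat C_i(x)-\min_{z_i}\hat C_i(z_i,x_{-i})$. If the average is at most $\epsilon$, return $x$. Otherwise go to step 2.
\end{enumerate}

We treat the problems in steps 3 and 4 as solved exactly. The number of rounds can be exponential in $NT$, but it does not depend on $d$.

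\begin{proposition}\label{pr:rounds}
Let Assumptions~\ref{as:mono} and~\ref{as:reg} hold, and put $\hat b^2=\max_i\frac1T\sum_tb_i(\xi_i^t)^2$. Given the samples, the expected number of rounds of Algorithm 1 is at most $\big(1+6\hat b^2/(\alpha m\epsilon)\big)^{NT}$.
\end{proposition}

\begin{proof}
Let $x(w^*)$, with $w^*\in W$, be an empirical equilibrium, and let $\delta\in(0,1]$. A round draws $w\in(1-\delta)w^*+\delta W$ with probability at least $\delta^{NT}$. By Cauchy--Schwarz, $\sum_tw_{it}b_i(\xi_i^t)\le\hat b/\sqrt\alpha$ on $W_i$. So for such a draw, \eqref{eq:pert} gives $\|x(w)-x(w^*)\|\le2\delta\hat b\sqrt{N/\alpha}/m$. The same estimate and \eqref{eq:dual} show that $\hGap$ is $3\hat b/\sqrt{\alpha N}$-Lipschitz. Hence $\hGap(x(w))\le6\delta\hat b^2/(\alpha m)$. Take $1/\delta=1+6\hat b^2/(\alpha m\epsilon)$.
\end{proof}

\subsection{Convergence Analysis}

The weights are chosen after the samples are seen, so the agents could overfit. We show that the equilibria they can reach, together with the best responses to them, form a small set in every dimension.

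For the analysis, add independent samples $\xi^{T+1},\dots,\xi^{2T}$. Let $\overline W$ consist of all $N$-tuples of probability vectors on the $2T$ samples whose entries are at most $1/(\alpha T)$. With $z=(z_i)_i$, put
\[
\mathcal K=\big\{(z(v,x(w)),x(w)):v,w\in\overline W\big\},\qquad
\bar b^2=\max_i\frac1{2T}\sum_{t=1}^{2T}b_i(\xi_i^t)^2 .
\]
Note that $\E\bar b^2\le B^2$.

\begin{lemma}\label{le:net}
Let Assumptions~\ref{as:mono} and~\ref{as:reg} hold. For each integer $k\ge1$, there is a set of at most $(2T)^{2Nk}$ pairs in $\X\times\X$ such that every $(z,x)\in\mathcal K$ has a pair $(z',x')$ in the set with
\[
\|z-z'\|+\|x-x'\|\le(2+\kappa)\,r_k,\qquad r_k=\frac{\bar b}{m}\sqrt{\frac{2N}{\alpha k}} .
\]
\end{lemma}

\begin{proof}
Let $x=x(w)$ and $z=z(v,x)$. For each agent, draw $k$ independent indices from $w_i$, and let $w_i'$ be their empirical distribution. Taking expectation over these draws only,
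\[
\E\|G^{w'}(x)-G^w(x)\|^2\le\frac1k\sum_{i,t}w_{it}\,b_i(\xi_i^t)^2\le\frac{2N\bar b^2}{\alpha k}.
\]
By \eqref{eq:pert}, some outcome gives a point $x'=x(w')$ with $\|x-x'\|\le r_k$. By \eqref{eq:br}, $\|z-z(v,x')\|\le\kappa r_k$.

Now $z(v,x')$ is the equilibrium of the decoupled $m$-strongly monotone game with costs $J_i^v(\cdot,x'_{-i})$. The same sampling argument gives $v'$, made of $k$ indices per agent, such that $z'=z(v',x')$ satisfies $\|z(v,x')-z'\|\le r_k$. The pair $(z',x')$ is determined by $2Nk$ indices in $\{1,\dots,2T\}$.
\end{proof}

The entropy at scale $\epsilon$ thus grows like $\epsilon^{-2}$. At this rate of growth, chaining gives $T^{-1/2}$ with only a logarithmic loss.

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:mono} and~\ref{as:reg} hold, and let the shocks be independent across groups of size at most $K$. For all $d$ and $T$,
\[
\E\sup_{x\in\mathcal E}\big(\Gap(x)-\hGap(x)\big)\le\epsilon_T:=
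C\Big(\frac{(1+\kappa)B^2}{m\,\alpha^{3/2}}+\frac\sigma\alpha\Big)\sqrt{\frac{K\log^3(2T)}{T}} .
\]
In particular, the worst equilibrium of the empirical game has expected gap at most $\epsilon_T$. The output of Algorithm 1 has expected gap at most $\epsilon+\epsilon_T$.
\end{theorem}

The proof is given in Appendix~\ref{ap:upper}. For independent shocks, the bound does not involve $N$. If the agents do not interact, the theorem can be applied to each of them separately, and again $N$ disappears. It also disappears for risk-neutral agents, by the stability argument of \cite{ssss,zhang}. We include that argument for comparison.

\begin{proposition}\label{pr:neutral}
Let Assumptions~\ref{as:mono} and~\ref{as:reg} hold, with $\alpha_i=1$ for all $i$. The empirical equilibrium $\hat x$ satisfies $\E\,\Gap(\hat x)\le2(3+\kappa)B^2/(mT)$.
\end{proposition}

\begin{proof}
Let $z_i(x)$ minimize $C_i(\cdot,x_{-i})$. It satisfies \eqref{eq:br}, by the same proof. Put $b(\xi)=\max_ib_i(\xi_i)$ and
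\[
f(x,\xi)=\frac1N\sum_i\big(J_i(x,\xi_i)-J_i(z_i(x),x_{-i},\xi_i)\big).
\]
Then $\Gap(x)=\E f(x,\xi)$, and $f(\cdot,\xi)$ is $(3+\kappa)b(\xi)/\sqrt N$-Lipschitz. Since $\sum_tf(\hat x,\xi^t)\le0$, symmetry gives $\E f(\hat x,\xi^1)\le0$.

Replace $\xi^1$ by an independent copy $\xi'$, and call the new equilibrium $\hat x'$. By \eqref{eq:pert}, $\|\hat x-\hat x'\|\le\sqrt N\,(b(\xi^1)+b(\xi'))/(mT)$. The claim follows from
$\E\,\Gap(\hat x)=\E f(\hat x',\xi^1)\le\E\big(f(\hat x',\xi^1)-f(\hat x,\xi^1)\big)$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We construct games in which every approximate equilibrium reveals the end of a long path. An informative sample shows a random half of the path. With few such samples, some pieces are never seen, and the true end cannot be told from the breaks.

\subsection{Construction}

\textbf{Paths.} Fix an integer $M\ge2$. Let $V$ consist of the triples $(u,u',l)$ with $0\le u\le M$, $1\le u'\le M$ and $l\in\{1,2,3\}$. Include the following arcs whenever both ends exist:
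\begin{gather*}
(u,u',1)\to(u,u'+1,1),\qquad (u,u',1)\to(u,u',2)\to(u,u',3),\\
(u,u',3)\to(u-1,u',3),\qquad (0,u',3)\to(u',1,1).
\end{gather*}
Adjacency and distance ignore directions. The \emph{route} from $u$ to $u'$ is
\[
(u,1,1),\dots,(u,u',1),\ (u,u',2),\ (u,u',3),\dots,(0,u',3).
\]

Let $\pi=(u_1,\dots,u_M)$ be an ordering of $\{1,\dots,M\}$, and put $u_0=0$. The $M$ routes from $u_{j-1}$ to $u_j$ are vertex-disjoint. They join into a directed path $v_0,\dots,v_\ell$, which we also call $\pi$. It starts at $v_0=(0,1,1)$ and ends at $v_\ell=(0,u_M,3)$. Inspecting each kind of arc shows that an arc with both ends on $\pi$ is an arc of $\pi$.

Every vertex has degree at most $3$, so at most $381$ other vertices lie within distance $7$ of it. Fix a coloring with $\chi=382$ colors in which distinct vertices within distance $7$ have different colors.

\medskip\noindent\textbf{A map that follows the path.}
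Call a set of vertices \emph{small} if it is empty, a single vertex, or two adjacent vertices. Let $\mathcal Z$ be the set of $\zeta\in[0,1]^V$ with small support. For $z\in\R^V$, let $\theta(z)$ be the least $\theta\ge0$ for which $\{v:z_v>\theta\}$ is small, and put
\[
R(z)_v=\min\{[z_v-\theta(z)]_+,1\}.
\]
Subsets of small sets are small, so $\theta$ is $1$-Lipschitz for $\|\cdot\|_\infty$. Hence $R:\R^V\to\mathcal Z$ is $2$-Lipschitz for $\|\cdot\|_\infty$. It fixes $\mathcal Z$ and does not enlarge supports.

For $U\subset V$, $\zeta\in\mathcal Z$ and a color $l$, define
\[
Q^U_l(\zeta)=\max\{\zeta_v:\ v\text{ is within distance $3$ of a vertex of $U$ with color }l\},
\]
where the maximum of the empty set is $0$. The map $Q^U:\mathcal Z\to[0,1]^\chi$ is $1$-Lipschitz for $\|\cdot\|_\infty$. We write $Q^\pi$ when $U$ is the vertex set of $\pi$. The coloring ensures that
\begin{equation}\label{eq:color}
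\text{at most one vertex of each color is within distance $3$ of the support of }\zeta .
\end{equation}

Let $e_v$ denote the unit vectors of $\R^V$. Let $\psi:\R\to\R^V$ interpolate linearly between the values $\psi(j)=e_{v_j}$, $0\le j\le\ell$, and be constant on each side of $[0,\ell]$. Setting the coordinates of $\zeta\in\mathcal Z$ outside $\pi$ to zero gives a vector $\mu\psi(s)$, with $\mu\in[0,2]$ and $s\in[0,\ell]$. We take $s=0$ if $\mu=0$. Define
\[
F^\pi(\zeta)=(1-\lambda)e_{v_0}+\lambda\psi(s+h),\qquad
\lambda=\min\{4\mu,1\},\qquad h=\max\{-2,\min\{16\mu-6,2\}\}.
\]

The next lemma says that $F^\pi$ depends on the path only through the $\chi$ numbers $Q^\pi(\zeta)$, and that approximate fixed points of $R\circ F^\pi$ reveal the end.

\begin{lemma}\label{le:path}
For all orderings $\pi,\pi'$ and all $\zeta,\zeta'\in\mathcal Z$, the following hold.
\begin{enumerate}
\item[(a)] $\|F^\pi(\zeta)-F^{\pi'}(\zeta')\|_1\le256\big(\|\zeta-\zeta'\|_\infty+\|Q^\pi(\zeta)-Q^{\pi'}(\zeta')\|_\infty\big)$.
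\item[(b)] If $\|\zeta-R(F^\pi(\zeta))\|_\infty\le1/20$, then the unique largest coordinate of $\zeta$ is at the last vertex of $\pi$.
\end{enumerate}
\end{lemma}

The proof is given in Appendix~\ref{ap:path}.

\medskip\noindent\textbf{Actions and targets.}
Let $N\ge2$, $n=\lfloor N/2\rfloor$ and $\eta=10^{-5}$. The construction has parameters $p,r\in(0,1]$ and an integer $k\ge1$. Put $M=2^{\lceil8pT\rceil+4}$. Since $|V|=3M(M+1)$, there is a universal constant $C_0$ such that the condition
\begin{equation}\label{eq:size}
Nk\ge C_0(1+pT)
\end{equation}
implies $nk\ge5\eta^{-2}\log|V|$. We assume \eqref{eq:size}. Hoeffding's inequality and a union bound then give vectors $a_v\in\{-1,1\}^{nk}$, $v\in V$, with $|\langle a_v,a_{v'}\rangle|\le\eta nk$ for $v\ne v'$. Put
\[
\Enc(\zeta)=\tfrac12\mathbf 1+\tfrac14\sum_v\zeta_va_v,\qquad
\Dec(y)_v=\frac{\langle a_v,4y-2\cdot\mathbf 1\rangle}{nk}.
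\]
For $\|\zeta\|_1\le2$ and all $y,y'\in\R^{nk}$, we have $\Enc(\zeta)\in[0,1]^{nk}$ and
\begin{equation}\label{eq:code}
\|\Dec(\Enc(\zeta))-\zeta\|_\infty\le2\eta,\qquad
\|\Dec(y)-\Dec(y')\|_\infty\le\frac{4\|y-y'\|}{\sqrt{nk}} .
\end{equation}

By Lemma~\ref{le:path}(a), the rule
\[
\Psi(\zeta,Q^\pi(\zeta))=\Enc(F^\pi(\zeta))\qquad\text{for all $\pi$ and all }\zeta\in\mathcal Z
\]
is well defined. Each of its coordinates is $64$-Lipschitz for the sum of the two sup norms. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant \cite{mcshane}. Extending each coordinate and truncating gives $\Psi:\R^V\times\R^\chi\to[0,1]^{nk}$. This map does not depend on $\pi$.

Each agent has an action in dimension $d=k+\chi$, of the form
\[
x_i=r\,(y_i/\sqrt k,\ q_i),\qquad y_i\in[0,1]^k,\quad q_i\in[0,1]^\chi .
\]
Choose disjoint sets $I_1,I_2$ of $n$ agents each. Let $y^1,y^2\in[0,1]^{nk}$ concatenate their vectors $y_i$, and let $\bar q$ be the average of $q_i$ over $I_2$. Put
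\[
\zeta=R(\Dec(y^1)),\qquad \tau^1=\Psi(\Dec(y^2),\bar q),\qquad \tau^2=\Enc(\zeta).
\]
For $i\in I_1$ or $i\in I_2$, let $\tau_i\in[0,1]^k$ be the corresponding block of $\tau^1$ or $\tau^2$. If one agent is left over, it has $\tau_i=0$. Put $\varphi_i^U=Q^U(\zeta)$ for $i\in I_2$, and $\varphi_i^U=0$ otherwise. The \emph{target} of agent $i$ is
\[
x_i^\pi=r\,(\tau_i/\sqrt k,\ \varphi_i^\pi).
\]

The vectors $\tau_i$ and $\varphi_i^U$ depend on $x$ only through $x_{-i}$. Take $\gamma_{ij}=1/N$. Then \eqref{eq:code} and $N\le3n$ show that each of their coordinates is $(C/r)$-Lipschitz for $|\cdot|_i$.

A \emph{glimpse} of $\pi$ is a random set of routes that contains each route of $\pi$ independently with probability $1/2$, and no other route. Let $U$ be its vertex set. By \eqref{eq:color},
\begin{equation}\label{eq:glimpse}
\varphi^U_{il}\text{ has the law of }\varphi^\pi_{il}\text{ times a fair $\{0,1\}$-valued coin.}
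\end{equation}

\begin{lemma}\label{le:hide}
Assume \eqref{eq:size}. Consider costs that do not depend on $\pi$, and a common shock with law $P_\pi$. Suppose that:
\begin{enumerate}
\item[(a)] under $P_\pi$, each $C_i(\cdot,x_{-i})$ is $1$-strongly convex with minimizer $x_i^\pi$;
\item[(b)] the shock consists of data whose law does not depend on $\pi$ and, on an event of probability $p$ determined by those data, an independent glimpse of $\pi$.
\end{enumerate}
Then for every learning rule there is an ordering $\pi$ under which its output satisfies $\Gap(\hat x)\ge\eta^2r^2/6$ with probability at least $3/4$.
\end{lemma}

The proof is given in Appendix~\ref{ap:hide}.

\subsection{Minimax Analysis}

CVaR allows us to realize these targets even when every agent has a dominant strategy in every realization. The opponents only affect which realizations an agent regards as its worst ones.

\begin{theorem}\label{th:lower}
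Let $N\ge2$ and $m,B>0$, and let all agents have risk level $\alpha\in(0,1)$. In each case below there are a dimension $d$, cost functions, and a finite family of distributions with the following properties. Assumptions~\ref{as:mono} and~\ref{as:reg} hold with $L=0$, $\sigma=B^2/m$ and $\gamma_{ij}=1/N$. For every learning rule with $T$ episodes, some distribution in the family gives
\[
\Gap(\hat x)\ge c\,\frac{B^2}{m}\,\varrho\qquad\text{with probability at least }3/4 .
\]
\begin{enumerate}
\item[(i)] For $T\ge N/(\alpha^3(1-\alpha))$, with one shock common to all agents,
\[
\varrho=\sqrt{\frac{(1-\alpha)N}{\alpha^3T}} .
\]
\item[(ii)] For any $T\ge1$ and $1\le K\le N$, with $b_i\equiv B$ and shocks independent across groups of size at most $K$,
\[
\varrho=\min\Big\{(1-\alpha)^2,\ \Big(\frac{(1-\alpha)^2K}{\alpha T}\Big)^{2/3}\Big\}.
\]
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{ap:lower}. Consider all games, in all dimensions, that satisfy the two assumptions with $L\le m$ and $\sigma\le B^2/m$. For $N\ge2$, $\alpha\le1/2$ and $T\ge2N/\alpha^3$, Theorems~\ref{th:upper} and~\ref{th:lower}(i) give
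\[
c\,\frac{B^2}{m}\sqrt{\frac N{\alpha^3T}}\ \le\ \inf_{\text{rules}}\ \sup_{\text{games}}\ \E\,\Gap(\hat x)\ \le\ C\,\frac{B^2}{m}\sqrt{\frac{N\log^3(2T)}{\alpha^3T}} .
\]
Solving the empirical game is therefore minimax optimal on this class, up to the logarithm.

In the counterexample of \cite{source}, only the risk-neutral game is strongly monotone. Our last result shows that this weaker property cannot replace Assumption~\ref{as:mono}.

\begin{theorem}\label{th:mean}
Let $N\ge2$ and $m,B>0$, and let all agents have risk level $\alpha\in(0,1)$. Let $d\ge C$ and $T\le cNd/\alpha$. There are cost functions, each $m$-strongly convex in the agent's own action, and a finite family of laws for a common shock with the following properties. The risk-neutral game is $m$-strongly monotone under every law in the family. Assumption~\ref{as:reg} holds with $b_i\equiv B$, $L=Cm/(1-\alpha)$, $\sigma=B^2/m$ and $\gamma_{ij}=1/N$. For every learning rule with $T$ episodes, some law in the family gives $\Gap(\hat x)\ge c(1-\alpha)^2B^2/m$ with probability at least $3/4$.
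\end{theorem}

The proof is given in Appendix~\ref{ap:mean}.

\section{Conclusion}\label{sec:concl}

When all realizations of a game are strongly monotone, risk aversion can destroy monotonicity, but the empirical equilibria stay in a set of small entropy. Under Lipschitz and second-moment conditions, this gives a dimension-free sample bound. We matched the bound up to logarithms for $N\ge2$, $\alpha\le1/2$ and $T\ge2N/\alpha^3$. For fixed $\alpha<1$ and fixed problem constants, a small gap $\epsilon$ takes $\tilde\Theta(N/\epsilon^2)$ episodes in the worst case, compared with $O(1/\epsilon)$ for risk-neutral agents.

Three questions remain. For uniformly bounded Lipschitz constants, our bounds leave the exponent of $1/T$ between $1/2$ and $2/3$. Our bound on the number of rounds of Algorithm 1 is exponential in $NT$, and we make no claim of computational efficiency. Finally, the hard instances use shocks with a very large finite range, so better rates may hold for costs that depend smoothly on a low-dimensional shock.

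\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{th:upper}}\label{ap:upper}

By \eqref{eq:pert}, $x(w)$ and $z(v,x)$ are continuous in their arguments. All suprema below can therefore be taken over countable sets of parameters.

\emph{Step 1: comparison with the second sample.}
For $z,x\in\X$ and $\nu\in\R^N$, define an array $a=a(z,x,\nu)$ by
\[
a_{it}=\frac1{\alpha_i}\Big([J_i(z_i,x_{-i},\xi_i^t)-\nu_i]_+-[J_i(z_i,x_{-i},\xi_i^{T+t})-\nu_i]_+\Big),\qquad i\le N,\ t\le T .
\]
Let $\mathcal A$ be the set of these arrays with $(z,x)\in\mathcal K$ and $\nu\in\R^N$. Put
\[
D=\sup_{a\in\mathcal A}\Big|\frac1{NT}\sum_{i,t}a_{it}\Big| .
\]
Let $\Phi(z,x)=\frac1N\sum_iC_i(z_i,x_{-i})$, so that $\Gap(x)=\Phi(x,x)-\min_z\Phi(z,x)$. Define $\hat\Phi$ and $\hat\Phi'$ in the same way from the first and the second $T$ samples. Let $\E'$ denote expectation over the second sample. After padding with zeros, the weights in $W$ for either sample belong to $\overline W$.

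Fix $x=x(w)\in\mathcal E$. Then $z(w,x)=x$, so $(x,x)\in\mathcal K$. In \eqref{eq:ru} for $C_i(x)$, use the threshold that is optimal for the first sample. It does not depend on the second sample, so
\[
\Phi(x,x)\le\hat\Phi(x,x)+\E'D .
\]

Next let $z'$ minimize $\hat\Phi'(\cdot,x)$. By Lemma~\ref{le:weights}, $(z',x)\in\mathcal K$. Using the thresholds that are optimal for the second sample gives
\[
\min_z\hat\Phi(z,x)\le\hat\Phi(z',x)\le\min_z\hat\Phi'(z,x)+D .
\]
By \eqref{eq:ru}, $\E'\hat\Phi'(z,x)\le\Phi(z,x)$ for each fixed $z$. Hence $\min_z\hat\Phi(z,x)\le\min_z\Phi(z,x)+\E'D$. Together these bounds give $\Gap(x)-\hGap(x)\le2\E'D$ for every $x\in\mathcal E$. It remains to bound $\E D$.

\emph{Step 2: symmetrization.}
For a group $g$ and an episode $t$, exchange $(\xi_i^t)_{i\in g}$ and $(\xi_i^{T+t})_{i\in g}$. This preserves the joint law of the samples and the set $\mathcal K$. It changes the sign of $a_{it}$ for $i\in g$. So, for independent fair signs $s_{gt}$,
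\[
\E D=\E\sup_{a\in\mathcal A}|Y(a)|,\qquad Y(a)=\frac1{NT}\sum_{g,t}s_{gt}\sum_{i\in g}a_{it}.
\]

From now on, condition on the samples. Put $\|a\|_*^2=\frac1{NT}\sum_{i,t}a_{it}^2$. Then $|Y(a)|\le\|a\|_*$, and the squared coefficients of the signs in $Y(a)$ sum to at most $K\|a\|_*^2/(NT)$. For a finite set $\mathcal F$ of arrays, the sub-Gaussian maximal inequality \cite[Section 2.5]{blm} gives
\begin{equation}\label{eq:max}
\E_s\max_{a\in\mathcal F}|Y(a)|\le\max_{a\in\mathcal F}\|a\|_*\sqrt{\frac{2K\log(2|\mathcal F|)}{NT}} .
\end{equation}

\emph{Step 3: covering the arrays.}
We have $\frac1T\sum_{t\le T}\big(b_i(\xi_i^t)+b_i(\xi_i^{T+t})\big)^2\le4\bar b^2$ for every $i$. Assumption~\ref{as:reg} therefore gives
\begin{equation}\label{eq:array}
\|a(z,x,\nu)-a(z',x',\nu)\|_*\le\frac{2\bar b}{\alpha\sqrt N}\big(\|z-z'\|+\|x-x'\|\big).
\end{equation}
Replacing $(z,x)$ by its approximation from Lemma~\ref{le:net} thus changes the array by at most $\rho_1/\sqrt k$, where
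\[
\rho_1=\frac{2\sqrt2\,(2+\kappa)\bar b^2}{m\alpha^{3/2}} .
\]

We next discretize the thresholds. As $\nu_i$ increases, $a_{it}$ moves continuously and monotonically from
\[
a_{it}^-=\big(J_i(z_i,x_{-i},\xi_i^t)-J_i(z_i,x_{-i},\xi_i^{T+t})\big)/\alpha_i
\]
to $0$. Fix a deterministic point $x^0\in\X$, and put
\[
\bar\sigma^2=\frac1{NT}\sum_{i,t}\big(J_i(x^0,\xi_i^t)-J_i(x^0,\xi_i^{T+t})\big)^2,\qquad\text{so that}\qquad\E\bar\sigma^2\le2\sigma^2 .
\]
Strong convexity and the gradient bound imply $\operatorname{diam}\X_i\le2\bar b/m$. Apply \eqref{eq:array} with $z'=x'=x^0$ and very negative thresholds. For all $z,x,\nu$, this gives
\[
\|a(z,x,\nu)\|_*\le\|a^-\|_*\le\rho_2:=(\bar\sigma+8\bar b^2/m)/\alpha .
\]

Fix $z,x$ and $i$. Consider the curve $\nu_i\mapsto(a_{it})_t$, and let $\ell_i=\|(a^-_{it})_t\|$. If $\ell_i=0$, the curve is a point. Otherwise mark its initial point, and make a new mark whenever it first reaches distance $\ell_i/\sqrt k$ from the previous mark. Every coordinate is monotone, so the squared distances between successive marks sum to at most $\ell_i^2$. Hence there are at most $k+1$ marks, and every point of the curve is within $\ell_i/\sqrt k$ of one of them.

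Choosing one mark per agent gives at most $(k+1)^N\le(2T)^{Nk}$ arrays. They approximate $a(z,x,\nu)$ within $\rho_2/\sqrt k$ for every $\nu$. With $\rho=\rho_1+\rho_2$, we conclude that $\mathcal A$ has a $\rho/\sqrt k$-net for $\|\cdot\|_*$ with at most $(2T)^{3Nk}$ elements.

\emph{Step 4: chaining.}
Let $j_0=\lceil\log_4T\rceil$. For $a\in\mathcal A$ and $0\le j\le j_0$, let $a^j$ be a nearest point in the net with $k=4^j$. Put $a^{-1}=0$. The differences $a^j-a^{j-1}$ have norm at most $3\rho2^{-j}$ and take at most $(2T)^{6N4^j}$ values. By \eqref{eq:max}, each level contributes at most $3\rho\sqrt{14K\log(2T)/T}$. The remainder satisfies $|Y(a-a^{j_0})|\le\rho/\sqrt T$. Summing gives
\[
\E_s\sup_{a\in\mathcal A}|Y(a)|\le C\rho\sqrt{K\log^3(2T)/T}.
\]
Finally, $\E\rho\le C\big((1+\kappa)B^2/(m\alpha^{3/2})+\sigma/\alpha\big)$. This proves the main inequality. The last two claims follow because the empirical equilibria and the output of Algorithm 1 lie in $\mathcal E$. \qed

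\subsection{Proof of Lemma~\ref{le:path}}\label{ap:path}

(a) For all real $s,s'$, we have $\|\psi(s)-\psi(s')\|_1\le2\min\{|s-s'|,1\}$. For $s,s'\in[0,\ell]$, we also have $\|\psi(s)-\psi(s')\|_1\ge\min\{|s-s'|,1\}$. The latter follows by considering whether $s$ and $s'$ lie in the same unit interval, in adjacent ones, or in neither.

First let $\pi=\pi'$. Put $\delta=\|\mu\psi(s)-\mu'\psi(s')\|_1$, so that $\delta\le4\|\zeta-\zeta'\|_\infty$. Then $|\mu-\mu'|\le\delta$ and
\[
\mu\min\{|s-s'|,1\}\le\mu\|\psi(s)-\psi(s')\|_1\le2\delta .
\]
Since $\lambda\le\min\{4\mu,1\}$, we obtain
\begin{align*}
\|F^\pi(\zeta)-F^\pi(\zeta')\|_1
&\le2|\lambda-\lambda'|+2\lambda\min\{|s-s'|,1\}+2|h-h'|\\
&\le(8+16+32)\,\delta\le224\|\zeta-\zeta'\|_\infty .
\end{align*}

Next compare two paths at the same $\zeta$. We claim that
\begin{equation}\label{eq:two}
\|F^\pi(\zeta)-F^{\pi'}(\zeta)\|_1\le32\|Q^\pi(\zeta)-Q^{\pi'}(\zeta)\|_\infty .
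\end{equation}
This is trivial for $\zeta=0$. Otherwise let $v^*$ index a largest coordinate of $\zeta$.

Suppose that the two paths have the same vertices within distance $3$ of $v^*$. Every arc between vertices of a path belongs to that path. So the paths agree for two steps forward and backward from each of their vertices in the support of $\zeta$, including whether they terminate. These steps determine $F^\pi(\zeta)$, so the left side of \eqref{eq:two} is zero.

Suppose instead that a vertex within distance $3$ of $v^*$ lies on exactly one of the paths. Let $l$ be its color. By \eqref{eq:color}, $|Q_l^\pi(\zeta)-Q_l^{\pi'}(\zeta)|=\|\zeta\|_\infty$. For either path, $\|F(\zeta)-e_{v_0}\|_1\le8\mu\le16\|\zeta\|_\infty$. This proves \eqref{eq:two}.

Finally, $\|Q^\pi(\zeta)-Q^{\pi'}(\zeta)\|_\infty\le\|Q^\pi(\zeta)-Q^{\pi'}(\zeta')\|_\infty+\|\zeta-\zeta'\|_\infty$. The triangle inequality through $F^{\pi'}(\zeta)$ now gives (a).

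(b) Let $\omega=R(F^\pi(\zeta))$. It is supported on $\pi$, so $\|\mu\psi(s)-\omega\|_\infty\le1/20$.

Suppose that $\mu<1/4$ and $s>3$. Then $h=-2$. The support of $\omega$ lies in the union of $\{v_0\}$ and the support of $\psi(s-2)$. This union is disjoint from the support of $\psi(s)$. Hence $\mu\le1/10$ and $\omega_{v_0}\le1/20$. On the other hand, $\|F^\pi(\zeta)-e_{v_0}\|_\infty\le4\mu\le2/5$. Since $R$ is $2$-Lipschitz and fixes $e_{v_0}$, we get $\omega_{v_0}\ge1/5$. This is a contradiction.

Thus $\mu\ge1/4$ or $s\le3$. In both cases $F^\pi(\zeta)$ is a probability vector in $\mathcal Z$, so $\omega=F^\pi(\zeta)$. Summing over its at most two nonzero coordinates gives $\mu\ge9/10$, and therefore $\omega=\psi(s+2)$. If $s+2\le\ell$, this vector has a coordinate of size at least $1/2$ outside the support of $\psi(s)$, which is impossible. So $\omega=e_{v_\ell}$, and $\|\zeta-e_{v_\ell}\|_\infty\le1/20$. \qed

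\subsection{Proof of Lemma~\ref{le:hide}}\label{ap:hide}

\emph{A small gap reveals the end.}
Suppose that $\Gap(x)\le\eta^2r^2/6$ under $P_\pi$. By hypothesis (a),
\[
\sum_i\|x_i-x_i^\pi\|^2\le2N\,\Gap(x)\le n\eta^2r^2 .
\]
Consequently
\[
\|y^1-\tau^1\|\le\eta\sqrt{nk},\qquad\|y^2-\Enc(\zeta)\|\le\eta\sqrt{nk},\qquad\|\bar q-Q^\pi(\zeta)\|\le\eta .
\]
By \eqref{eq:code}, $\|\Dec(y^2)-\zeta\|_\infty\le6\eta$. The Lipschitz property of $\Psi$ gives $\|\tau^1-\Enc(F^\pi(\zeta))\|_\infty\le448\eta$. Using \eqref{eq:code} again,
\[
\|\Dec(y^1)-F^\pi(\zeta)\|_\infty\le(4\cdot449+2)\eta=1798\eta .
\]
Applying $R$ gives $\|\zeta-R(F^\pi(\zeta))\|_\infty\le3596\eta<1/20$. By Lemma~\ref{le:path}(b), the largest coordinate of $\zeta$ is at $(0,u_M,3)$. The vector $\zeta$ is computed from $x$ without knowledge of $\pi$. So any learning rule yields a guess for $u_M$ that is correct whenever its gap is at most $\eta^2r^2/6$.

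\emph{The samples do not reveal the end.}
Draw $\pi$ uniformly. Let $T_1$ be the number of glimpses among the $T$ samples. By Markov's inequality, $\mathbb P\{T_1>8pT\}\le1/8$. Let $H$ be the number of routes of $\pi$ that appear in no glimpse. Given $T_1$, it is binomial with parameters $M$ and $2^{-T_1}$.

Given the other data, the observed glimpses have likelihood $2^{-MT_1}$ under every ordering that contains all the observed routes. They have likelihood zero under every other ordering. So the posterior law of $\pi$ is uniform on the consistent orderings.

The observed routes join $\{0,\dots,M\}$ into $H+1$ chains, one of which starts at $0$. The consistent orderings correspond exactly to the permutations of the other $H$ chains. If $H\ge1$, then $u_M$ is uniform over their $H$ last elements. Any guess is therefore correct with conditional probability at most $1/\max\{H,1\}\le2/(H+1)$.

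A binomial variable $H$ with parameters $M$ and $q$ satisfies $\E[1/(H+1)]\le1/(Mq)$. When $T_1\le8pT$, we have $M2^{-T_1}\ge16$. Hence the guess is correct with probability at most $1/8+2/16=1/4$. The same bound must hold for at least one fixed $\pi$. \qed

\subsection{Proof of Theorem~\ref{th:lower}}\label{ap:lower}

\emph{Scaling.}
For $\lambda_1,\lambda_2>0$, replace $J_i(x,\xi_i)$ by $\lambda_1J_i(x/\lambda_2,\xi_i)$ on $\lambda_2\X$. This multiplies $m$ and $L$ by $\lambda_1/\lambda_2^2$, and $B$ by $\lambda_1/\lambda_2$. It multiplies $\sigma$, the gap and $B^2/m$ by $\lambda_1$. It therefore suffices to take $m=1$ and to let $B$ be a sufficiently large universal constant.

\emph{The game.}
Put $\beta=\alpha(1-\alpha)/2$. The integer $k$ is chosen below. Set
\begin{align*}
&p=\beta/k, && A_1=\beta^{-1/2}, && A_2=p^{-1/2} &&\text{in case (i)},\\
&p=\beta/\sqrt k, && A_1=1, && A_2=1 &&\text{in case (ii)}.
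\end{align*}
In both cases $p\le\beta$ and $pA_2=\beta A_1/\sqrt k$. Put $r=pA_2/(2\alpha\chi)$. We check below that $r\le1$ and that \eqref{eq:size} holds.

The costs are $J_i=\frac12\|x_i\|^2+Z_i$, where the common shock has one of three types.
\begin{itemize}
\item With probability $\beta$, it is a uniform index $j\le k$, and $Z_i=A_1r(\tau_{ij}-y_{ij})/\sqrt k$.
\item With probability $p$, it is a uniform color $l$ together with an independent glimpse with vertex set $U$, and $Z_i=A_2r(\varphi_{il}^U-q_{il})$.
\item Otherwise it is empty, and $Z_i=0$.
\end{itemize}
These formulas define the costs for every set of routes, so the cost functions do not depend on $\pi$.

For every shock, $\nabla_iJ_i$ equals $x_i$ minus a constant vector. Thus Assumption~\ref{as:mono} holds with $m=1$, and $L=0$. We may take $b_i=C(1+A)$, where $A\in\{A_1,A_2,0\}$ according to the type. Since $\beta A_1^2+pA_2^2\le2$, we get $\E\max_ib_i^2\le C$, and each cost has variance at most $2$. In case (ii), $b_i$ is bounded by a universal constant. This verifies Assumption~\ref{as:reg}.

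\emph{Best responses.}
We have $\mathbb P\{Z_i\ne0\}\le2\beta=\alpha(1-\alpha)$, so \eqref{eq:rare} applies. Use it together with \eqref{eq:glimpse} and $q_{il}\ge0$. In the coordinates $x_{ij}$ of the action,
\[
C_i(x)=\sum_{j=1}^{k+\chi}\Big(\tfrac12x_{ij}^2+\Lambda_j[x_{ij}^\pi-x_{ij}]_+\Big),\qquad
\Lambda_j=\begin{cases}\beta A_1/(\alpha k),&j\le k,\\ pA_2/(2\alpha\chi),&j>k.\end{cases}
\]
For $j\le k$ we have $\Lambda_j\ge r/\sqrt k$, and for $j>k$ we have $\Lambda_j=r$. So $0\le x_{ij}^\pi\le\Lambda_j$ for every $j$, and each summand is minimized at $x_{ij}^\pi$. Lemma~\ref{le:hide} now gives a gap of at least $cr^2$ with probability at least $3/4$.

\emph{Parameters in case (i).}
Take $k=\lceil C_1\sqrt{\beta T/N}\rceil$, with a large universal constant $C_1$. The hypothesis on $T$ gives $\beta T/N\ge1/(2\alpha^2)$. Hence $k\ge C_1/(2\alpha)$ and $k\le2C_1\sqrt{\beta T/N}$. Also $pT=\beta T/k\le Nk/C_1^2$ and $1\le Nk/C_1$, so \eqref{eq:size} holds. Finally,
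\[
1\ge r^2=\frac{\beta}{4\chi^2\alpha^2k}\ge c\sqrt{\frac{(1-\alpha)N}{\alpha^3T}} .
\]

\emph{Parameters in case (ii).}
First let $K=N$ and $T\ge N/(2\beta)$. Take $k=\lceil C_1(\beta T/N)^{2/3}\rceil$. Then $C_1/2\le k\le2C_1(\beta T/N)^{2/3}$ and $pT\le Nk/C_1^{3/2}$, so \eqref{eq:size} holds. Moreover,
\[
1\ge r^2=\frac{(1-\alpha)^2}{16\chi^2k}\ge c\Big(\frac{(1-\alpha)^2N}{\alpha T}\Big)^{2/3}.
\]
For $T<N/(2\beta)$, use the instance for $\lceil N/(2\beta)\rceil$ episodes. A rule may ignore samples, so this gives the bound $c(1-\alpha)^2$.

For general $K$, split the agents into $\lceil N/K\rceil$ groups of size at most $K$, and give each group an independent copy of the shock. The functions $C_i$ are unchanged, and $b_i\equiv B$ remains valid. In $T$ episodes, a rule sees $T'=T\lceil N/K\rceil\le2TN/K$ independent copies of the shock. The instance just constructed for $T'$ episodes gives the claim. \qed

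\subsection{Proof of Theorem~\ref{th:mean}}\label{ap:mean}

As above, it suffices to take $m=1$ and a large universal $B$. Put
\[
\beta=\alpha(1-\alpha)/2,\qquad p=2\beta,\qquad r=\beta/\alpha=(1-\alpha)/2,\qquad k=d-\chi .
\]
Since $pT\le\alpha T\le cNd$ and $d\ge C$, condition \eqref{eq:size} holds for suitable constants.

With probability $1-p$, the common shock is empty and $Z_i=0$. With probability $p$, it consists of a fair sign $s$ and an independent glimpse with vertex set $U$. In that case
\[
Z_i=s\big(1+2\chi-\langle x_i,g_i\rangle\big),\qquad g_i=(\tau_i/\sqrt k,\ 2\varphi_i^U).
\]

Let $J_i=\frac12\|x_i\|^2+Z_i$. This cost is $1$-strongly convex in $x_i$. Its mean is $\frac12\|x_i\|^2$, so the risk-neutral game is $1$-strongly monotone. We have $\|g_i\|\le C$ and $\|x_i\|\le Cr$, and $g_i$ is $(C/r)$-Lipschitz for $|\cdot|_i$. So Assumption~\ref{as:reg} holds with constant $b_i$, bounded variance and $L=C/r$.

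The factor multiplying $s$ is nonnegative. By \eqref{eq:glimpse}, the mean of $g_i$ over the glimpse is $x_i^\pi/r$. Hence \eqref{eq:rare} gives
\[
C_i(x)=\tfrac12\|x_i\|^2-\langle x_i,x_i^\pi\rangle+r(1+2\chi),
\]
which is minimized at $x_i^\pi$. Lemma~\ref{le:hide} gives a gap of at least $\eta^2(1-\alpha)^2/24$ with probability at least $3/4$. \qed

\end{document}
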